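# Desirability and random social rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player $i$ is strictly more desirable than a player $j$ if replacing $j$ by $i$ never weakens a coalition and sometimes strengthens it. The Ceteris Paribus (CP-)majority extends this relation by a vote among coalitions, and it may cycle. In ordinary voting, random dictatorship restores transitivity while keeping independence and unanimity. We determine how much of this remedy survives for social rankings.

Consider $n\ge6$ players and coalitional rankings without ties. Suppose that a random solution satisfies transitivity, strict desirability and CP-independence, each up to an error $\delta$. We prove that its pairwise probabilities are within $O(\delta)$ of those dictated by a random coalition, and that this coalition separates any two players with probability $O(\delta)$. The constants do not depend on $n$, and a converse holds. For $\delta=0$, only singletons and their complements matter.

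When ties are allowed, the three axioms are compatible if and only if $n\le5$. For $n\ge8$ they conflict already on three-valued simple games. Both impossibilities tolerate a fixed positive error. Without independence, a transitive random solution can keep the probability of ranking $j$ weakly above a non-symmetric player $i$ within a factor $O(\log n\log\log n)$ of $j$'s share of their strict CP-comparisons. For $n\ge17$, however, the CP-majority need not be the majority relation of any lottery over rankings that respect strict desirability.

**Keywords:** Social ranking, Desirability, Transitivity, Random dictatorship, Multi-valued simple games

## 1 Introduction

The desirability relation compares two players $i$ and $j$ through the coalitions $S\cup\{i\}$ and $S\cup\{j\}$, where $S$ contains neither player. It gives a verdict when these *CP-comparisons* do not conflict. A *social ranking solution* must give a verdict in every case, using only a ranking of the coalitions.

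Aleandri, Fritz and Moretti [1] characterize five solutions that respect strict desirability. The CP-majority [7] uses nothing but the CP-comparisons, and is not transitive. The lex-cel [4], the $L^{(1)}$ solution [2] and their duals are transitive, but use further information. The paper [1] closes by asking which axioms ensure transitivity.

We settle this question for the solutions that, like desirability itself, rely only on the CP-comparisons of each pair. We allow them to be random and to satisfy the axioms approximately.

Randomization is the natural way out. In ordinary voting one can draw a random order of the voters and let the first non-indifferent voter decide each pair. The result is transitive, respects the strong Pareto principle and treats voters equally. It puts $i$ above $j$ with probability equal to $i$'s share of the votes. Hence none of the conflicts established below has a counterpart for ordinary voters.

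Our results are the following.

1. On coalitional rankings without ties, with $n\ge6$, we describe the pairwise probabilities of all random solutions that are approximately transitive, approximately respect desirability, and approximately depend on CP-comparisons alone (Theorem 4.1). The error is linear and independent of $n$. No neutrality or anonymity is assumed. When the axioms hold exactly, all coalitions with between $2$ and $n-2$ members are ignored.
2. On all coalitional rankings, the three axioms can be met if and only if $n\le5$ (Theorem 4.2). For $n\ge8$ they cannot be met even on three-valued simple games (Theorem 4.3), the class used in [1, 14] to model bicameral legislatures. Two values cause no conflict.
3. Without independence, the pairwise guarantee of random dictatorship can be recovered up to a factor $O(\log n\log\log n)$, whereas deterministic transitive solutions lose a factor of order $n$ (Theorem 5.1). Still, for $n\ge17$, no vote among transitive solutions satisfying strict desirability reproduces the CP-majority (Theorem 6.1).

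The closest earlier work is by Moretti and Öztürk [12]. They introduced the independence axiom for deterministic solutions, and obtained impossibility, flattening and dictatorship of a coalition size. Recent axiomatic studies [15, 16] also concern deterministic solutions.

In ordinary voting, Barberà and Sonnenschein [3] showed that the power of groups under a random Arrovian rule is subadditive. McLennan [11] showed that it is additive with six alternatives. We adapt both arguments, and control the errors with a theorem of Kalton and Roberts [9]. The new ingredient is Lemma 4.3, which exploits the fact that a coalition does not vote on its own members. The quantitative Arrow theorems [8, 13] differ from ours in that they draw the preferences at random.

Section 2 gives the definitions and Section 3 the axioms. Section 4 contains the characterization and the impossibility theorems. Section 5 examines what happens when an axiom is dropped. Section 6 studies an instance with seventeen players, and Section 7 concludes.

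## 2 Notations and preliminary notions

Let $N$ be a set of $n\ge3$ players. We write $S+i$ for $S\cup\{i\}$, $S-i$ for $S\setminus\{i\}$, and $ij$ for $\{i,j\}$. A *ranking* is a total preorder. A *coalitional ranking* $\succsim$ is a ranking of the non-empty subsets of $N$, with strict part $\succ$. It is *linear* if it has no ties, and *monotonic* if $S\supseteq T$ implies $S\succsim T$.

A *context* for two distinct players $i,j$ is a subset of $N\setminus ij$. Let $\mathcal C_{ij}$ be the set of contexts, and put
$$D_{ij}(\succsim)=\{T\in\mathcal C_{ij}:T+i\succ T+j\},\qquad d_{ij}=|D_{ij}(\succsim)|.$$
Player $i$ is *at least as desirable* as $j$ if $d_{ji}=0$, and *strictly more desirable* if $d_{ji}=0<d_{ij}$. The players are *symmetric* if $d_{ij}=d_{ji}=0$. The *CP-majority* ranks $i$ weakly above $j$ when $d_{ij}\ge d_{ji}$.

We denote by $\mathcal L$ the set of linear coalitional rankings. Sorting coalitions by size, while keeping the order within each size, changes no set $D_{ij}$. All our results on $\mathcal L$ therefore hold equally for the monotonic linear rankings.

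**Definition 2.1.** A *random solution* on a domain of coalitional rankings assigns to each $\succsim$ in the domain a random total binary relation $R^\succsim$ on $N$. We write $P^\succsim$ for its strict part and put
$$p_{ij}(\succsim)=\Pr[\,i\,P^\succsim j\,].$$

The solutions of [1] are the deterministic ones. The next definition gives the analogue of a random dictator.

**Definition 2.2.** For $S\subseteq N$, write $i\rhd_Sj$ if $S\setminus ij\in D_{ij}(\succsim)$. Say that $S$ *separates* two players if it contains exactly one of them. For a probability distribution $\nu$ on $2^N$, put
$$q^\nu_{ij}(\succsim)=\nu\{S:i\rhd_Sj\},\qquad \operatorname{sep}(\nu)=\max_{x\ne y}\ \nu\{S:S\text{ separates }x,y\}.$$

**Example 2.1.** The relation $\rhd_\emptyset$ orders the players by their singletons. The relation $\rhd_N$ puts $i$ above $j$ when $N-j\succ N-i$. Other dictators may contradict themselves. If
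$$123\succ12\succ13\succ23\succ2\succ3\succ1$$
and $S=\{3\}$, then $1\rhd_S2\rhd_S3\rhd_S1$.

For $K\subseteq N$, let $\Omega_K=\{S\subseteq N:S\cap K\in\{\emptyset,K\}\}$. On $K$, these coalitions behave like ordinary voters.

**Lemma 2.1.** *Let $|K|\ge3$.*

*(i) For distinct $i,j\in K$, the map $S\mapsto S\setminus ij$ from $\Omega_K$ to $\mathcal C_{ij}$ is injective. It is bijective if $|K|=3$.*

*(ii) For $S\in\Omega_K$, the restriction of $\rhd_S$ to $K$ is the strict part of a ranking.*

*(iii) Any assignment of linear orders on $K$ to the members of $\Omega_K$ arises from some ranking in $\mathcal L$.*

*(iv) For distinct players $i,j,k$, we have $d_{ik}\le d_{ij}+d_{jk}$.*

*Proof.* Any third member of $K$ reveals whether $K\subseteq S$, which gives (i). If $S\cap K=\emptyset$, then $i\rhd_Sj$ means $S+i\succ S+j$. If $K\subseteq S$, it means $S-j\succ S-i$. This gives (ii). Since $|K|-1\ne1$, different members of $\Omega_K$ use disjoint groups of coalitions, which gives (iii). For (iv), take $K=\{i,j,k\}$. By (ii), $i\rhd_Sk$ implies $i\rhd_Sj$ or $j\rhd_Sk$ for every $S\in\Omega_K$, and we count using (i). ∎

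In particular, desirability is a preorder. We will also need to add up the votes from several orders.

**Lemma 2.2.** *Let $1\le k\le|K|$, and let $O_1,\dots,O_r$ be linear orders on the $k$-subsets of $K$, with $r\le2^{n-|K|}$. There is a monotonic coalitional ranking in which, for all distinct $i,j\in K$, $d_{ij}$ counts the pairs $(t,T)$ such that $T\subseteq K\setminus ij$, $|T|=k-1$, and $T+i$ is above $T+j$ in $O_t$.*

*Proof.* Attach the orders to distinct subsets of $N\setminus K$. Rank coalitions $S$ by $|S\cap K|$. Among those with $|S\cap K|=k$, rank by $S\setminus K$, following a linear extension of inclusion, and then by the order attached to $S\setminus K$, if any. Leave all other ties unbroken. ∎

## 3 Properties for random social rankings

Each axiom has a tolerance $\delta\ge0$, which we omit when it is zero. Each is required for all rankings in the domain under consideration.

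**Axiom 1 (Strict Desirability ($\delta$-SDes)).** If $i$ is strictly more desirable than $j$ in $\succsim$, then $p_{ij}(\succsim)\ge1-\delta$.

This is the central axiom of [1]. On $\mathcal L$ it applies only when $i$ wins every CP-comparison against $j$.

**Axiom 2 (Transitivity ($\delta$-Tr)).** For any three players, the restriction of $R^\succsim$ to them is transitive with probability at least $1-\delta$.

For $\delta=0$, the solution is a lottery over rankings of the players. For $\delta>0$, the outcome may contain a cycle somewhere with probability one.

**Axiom 3 (CP-Independence ($\delta$-CPI)).** If $D_{ij}(\succsim)=D_{ij}(\succsim')$ and $D_{ji}(\succsim)=D_{ji}(\succsim')$, then $|p_{ij}(\succsim)-p_{ij}(\succsim')|\le\delta$.

This is a probabilistic form of the independence of irrelevant coalitions in [12]. It is weaker than the equality of coalitions in [1, 7], under which only the numbers $d_{ij}$ and $d_{ji}$ matter. It constrains only pairwise probabilities, so the solution need not be a mixture of deterministic solutions satisfying CPI.

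**Example 3.1.** Fix a distribution $\nu$ and work on $\mathcal L$. Draw $S$ from $\nu$. The relation $\rhd_S$ is a linear order on $S$ and a linear order on $N\setminus S$. Let a fair coin decide which of these two blocks goes on top, and call the resulting solution $R_\nu$.

This solution satisfies Tr and CPI. It departs from $\rhd_S$ only on separated pairs, and then with probability $1/2$. Thus $|p_{ij}-q^\nu_{ij}|\le\frac12\operatorname{sep}(\nu)$, and $R_\nu$ satisfies SDes with tolerance $\frac12\operatorname{sep}(\nu)$.

## 4 Main results

We write $x\lesssim y$ if $x\le y+c\delta$ for an absolute constant $c$, and $x\approx y$ if $x\lesssim y\lesssim x$. Every argument combines a bounded number of such relations, so no constant depends on $n$.

### 4.1 An axiomatic characterization on linear rankings

We show that Example 3.1 accounts for all approximate solutions. Fix a random solution on $\mathcal L$ satisfying $\delta$-SDes, $\delta$-Tr and $\delta$-CPI. For each $A\subseteq\mathcal C_{ij}$, choose a ranking in $\mathcal L$ with $D_{ij}=A$, and let $f_{ij}(A)$ be the value of $p_{ij}$ there. Then $p_{ij}(\succsim)\approx f_{ij}(D_{ij}(\succsim))$ on all of $\mathcal L$.

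The first lemma adapts the argument of [3].

**Lemma 4.1.** *For all $A,B,E\subseteq\mathcal C_{ij}$:*

*(i) $f_{ij}(\emptyset)\approx0$ and $f_{ij}(A)+f_{ij}(\mathcal C_{ij}\setminus A)\approx1$;*

*(ii) if $E\subseteq A\cup B$, then $f_{ij}(E)\lesssim f_{ij}(A)+f_{ij}(B)$;*

*(iii) $f_{\tau(i)\tau(j)}(\tau A)\approx f_{ij}(A)$ for every transposition $\tau$ of $N$, where $\tau A=\{\tau(T):T\in A\}$.*

*Proof.* Put $g_{ij}(A)=1-f_{ji}(\mathcal C_{ij}\setminus A)$. When $D_{ij}=A$, we have $\Pr[iRj]\approx g_{ij}(A)$. Hence $f_{ij}\lesssim g_{ij}$, and SDes gives $f_{ij}(\emptyset)\approx g_{ij}(\emptyset)\approx0$.

Fix $K=\{i,j,k\}$, and identify the contexts of each pair in $K$ with $\Omega_K$. Suppose that $A\cap B\subseteq E\subseteq A\cup B$. The conditions $D_{ij}=A$, $D_{jk}=B$ and $D_{ik}=E$ impose a cycle on no voter, so they can be met by Lemma 2.1(iii).

In a ranking, $iRk$ implies that $iPj$ or $jRk$. It also implies that $iRj$ or $jPk$. By Tr,
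$$g_{ik}(E)\lesssim f_{ij}(A)+g_{jk}(B),\qquad g_{ik}(E)\lesssim g_{ij}(A)+f_{jk}(B).\tag{1}$$
Taking one of $A,B$ empty and the other equal to $E$ yields $g_{ik}\lesssim f_{ij}$ and $g_{ik}\lesssim f_{jk}$. These inequalities hold for every labelling of $K$. Since $f\lesssim g$, all twelve functions $f,g$ attached to ordered pairs in $K$ agree up to $O(\delta)$.

Statement (i) now follows from the definition of $g$. Inequality (1) with $B=\emptyset$ gives approximate monotonicity, and with $E=A\cup B$ it gives approximate subadditivity. Together these prove (ii).

Our identification sends a context $T$ of $ij$ to the context $T$ of $ik$ if $k\notin T$, and to $T-k+j$ otherwise. This is the action of the transposition $(j\,k)$. The same holds for $(i\,k)$, while $(i\,j)$ fixes all contexts of $ij$. So (iii) holds whenever $\tau$ moves $i$ or $j$.

If $x,y\notin ij$, write $(x\,y)=(y\,j)(x\,y)(j\,x)$. These three transpositions carry the pair $(i,j)$ to $(i,x)$, then to $(i,y)$, then back to $(i,j)$. The case already proved applies at each step. ∎

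Next we record the classical fence inequality [6, 11]. It uses only $\delta$-Tr and holds on any domain.

**Lemma 4.2.** *Let $m\le4$, and let $u_1,\dots,u_m,w_1,\dots,w_m$ be distinct players. If $p_{w_su_t}(\succsim)\approx1$ for all $s\ne t$, then $\sum_tp_{u_tw_t}(\succsim)\lesssim1$.*

*Proof.* Outside an event of probability $O(\delta)$, the outcome is transitive on these players and $w_sPu_t$ for all $s\ne t$. Then at most one index $t$ has $u_tPw_t$. Indeed, two such indices would give the cycle $u_s\,P\,w_s\,P\,u_t\,P\,w_t\,P\,u_s$. ∎

The vote shares of an ordinary electorate satisfy the fence inequality. The key observation is that CP-comparisons can violate it, and that the surplus votes must then have no influence.

**Lemma 4.3.** *Let $n\ge6$. For distinct players $i,j,x,y$,*
$$f_{ij}\big(\{T\in\mathcal C_{ij}:T\text{ separates }x,y\}\big)\approx0.$$

*Proof.* Choose a six-player set $K$ containing $i,j,x,y$, and let $Q=K\setminus ij$. For a family $\mathcal A$ of subsets of $Q$, put
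$$h(\mathcal A)=f_{ij}(\{T:T\cap Q\in\mathcal A\}).$$
Every permutation of $K$ is a product of at most five transpositions. By Lemma 4.1(iii), $h(\mathcal A)$ changes by $O(\delta)$ if we use another ordered pair in $K$ and transport $\mathcal A$ by any bijection between the remaining four players. We therefore write $h$ for all these functions. We claim that
$$h(\{U\})\approx0\quad\text{whenever }1\le|U|\le3.\tag{2}$$

Name the members of $K$ as $1,2,3,a,b,c$, with *partners* $(1,a)$, $(2,b)$ and $(3,c)$. Call a linear order on the $k$-subsets of $K$ *admissible* if replacing a letter by a digit other than its partner always lowers the set.

Choose an admissible order for each $k$. Take a ranking in $\mathcal L$ that, for every $k$ and every $W\subseteq N\setminus K$, ranks the coalitions $X\cup W$ in the order chosen for the $k$-subsets $X$ of $K$. Each letter is then strictly more desirable than the two digits that are not its partner. Let $\mathcal A_t$ be the family of contexts inside $K$ in which the digit $t$ beats its partner. Lemma 4.2 gives
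$$h(\mathcal A_1)+h(\mathcal A_2)+h(\mathcal A_3)\lesssim1.\tag{3}$$

The *standard* order ranks sets by total weight, where $b,c,1,a,2,3$ weigh $32,16,8,4,2,1$ respectively. It is admissible. In it, player $1$ always beats its partner, while $2$ and $3$ always lose to theirs. We use the standard order for all sizes but one.

*Size two.* Use the order
$$ab\succ ac\succ3b\succ2c\succ bc\succ1a\succ2b\succ3c\succ1c\succ12\succ1b\succ2a\succ13\succ3a\succ23.\tag{4}$$
The orders it induces in the six contexts show that it is admissible.

| Context | Other players, best first | Digit beating its partner |
|---|---|---|
| $a$ | $b,c,1,2,3$ | none |
| $b$ | $a,3,c,2,1$ | $3$ |
| $c$ | $a,2,b,3,1$ | $2$ |
| $1$ | $a,c,2,b,3$ | $2$ |
| $2$ | $c,b,1,a,3$ | $1$ |
| $3$ | $b,c,1,a,2$ | $1$ |

The complement of $\mathcal A_1$ is $\{\{b\},\{c\}\}$, and $\mathcal A_2=\{\{1\},\{c\}\}$. Each consists of two singletons, so Lemma 4.1(i) gives $h(\mathcal A_1)+h(\mathcal A_2)\approx1$. By (3), $h(\mathcal A_3)\approx0$. Since $\mathcal A_3=\{\{b\}\}$, this proves (2) for $|U|=1$.

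*Size four.* Put $X$ above $Y$ when $K\setminus Y$ is above $K\setminus X$ in (4). A comparison of two players in a context $U$ then has the result that (4) gives in the complementary context. The preceding argument proves (2) for $|U|=3$.

*Size three.* Use the following order, with any linear order inside each bracket:
$$
\begin{aligned}
abc&\succ[1ab,2ab,3ac,3bc]\succ[13b,23a]\succ3ab\succ[13a,23b]\\
&\succ[1ac,2bc]\succ12c\succ[1bc,2ac]\succ[12a,12b,13c,23c]\succ123.
\end{aligned}
$$
The set $abc$ is first, $123$ is last, and the first bracket is above every set with one letter. So admissibility needs checking only for the following replacements, all of which go down:
$$
\begin{gathered}
3ab\to13a,\,23b;\qquad 1ac\to12c,\,12a,\,13c;\qquad 2bc\to12c,\,12b,\,23c;\\
1bc\to12b,\,13c;\qquad 2ac\to12a,\,23c.
\end{gathered}
$$
Among contexts of size two, player $1$ beats $a$ exactly in $2c$ and $3b$. The complement of $\mathcal A_1$ is therefore $\{23,2b,3c,bc\}$. Moreover,
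$$\mathcal A_2=\{1c,3a\},\qquad\mathcal A_3=\{1a,1b,2a,2b\}.$$
Both $\mathcal A_3$ and the complement of $\mathcal A_1$ are edge sets of four-cycles. Hence $h(\mathcal A_1)+h(\mathcal A_3)\approx1$, and (3) gives $h(\mathcal A_2)\approx0$. By Lemma 4.1(ii), this proves (2) for $|U|=2$.

Finally, if $T$ separates $x,y$, then $T\cap Q$ is one of the fourteen sets covered by (2). Lemma 4.1(ii) completes the proof. ∎

We use the following theorem of Kalton and Roberts [9]. Let $\varphi$ be a real function on the subsets of a finite set, with $\varphi(\emptyset)=0$. Suppose that $|\varphi(A\cup B)-\varphi(A)-\varphi(B)|\le\varepsilon$ for all disjoint $A,B$. Then some additive, possibly signed, set function differs from $\varphi$ by at most $45\varepsilon$ on every set.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. If $n\ge6$ and a random solution on $\mathcal L$ satisfies $\delta$-SDes, $\delta$-Tr and $\delta$-CPI, then there is a probability distribution $\nu$ on $2^N$ such that*
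$$\operatorname{sep}(\nu)\le C\delta\qquad\text{and}\qquad|p_{ij}(\succsim)-q^\nu_{ij}(\succsim)|\le C\delta$$
*for all $\succsim\in\mathcal L$ and all $i\ne j$.*

*Conversely, if $\operatorname{sep}(\nu)\le2\delta$, then $R_\nu$ satisfies $\delta$-SDes, Tr and CPI, and its probabilities $p_{ij}$ are within $\delta$ of $q^\nu_{ij}$.*

*Proof.* The converse is Example 3.1. For the first part we may assume that $\delta$ is smaller than a suitable absolute constant, since otherwise a large $C$ makes the claim trivial.

Fix six players $K=\{u_1,u_2,u_3,w_1,w_2,w_3\}$, and write $(i,j)=(u_1,w_1)$. For $A\subseteq\Omega_K$ define
$$\mu(A)=f_{ij}(\{S\setminus ij:S\in A\}).$$
Permutations of $K$ fix each member of $\Omega_K$. By Lemma 4.1(iii), any other ordered pair in $K$ defines the same function up to $O(\delta)$.

A context of a pair in $K$ that does not come from $\Omega_K$ separates two of the other four members of $K$. By Lemmas 4.3 and 4.1(ii), removing such contexts from any family changes its value by $O(\delta)$. It follows that
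$$p_{xy}(\succsim)\approx\mu(\{S\in\Omega_K:x\rhd_Sy\})\qquad(x,y\in K,\ x\ne y).\tag{5}$$
It also follows that $\mu(\Omega_K)\approx1$ and $\mu(A)+\mu(\Omega_K\setminus A)\approx1$.

*Approximate additivity.* Let $A_1,A_2,A_3$ be disjoint sets with union $\Omega_K$. Using Lemma 2.1(iii), give every voter in $A_t$ the following order: first the two players $w_s$ with $s\ne t$, then $u_t$, then $w_t$, then the remaining two players. Every voter puts $w_s$ above $u_r$ whenever $s\ne r$. Exactly the voters in $A_t$ put $u_t$ above $w_t$. By (5) and Lemma 4.2,
$$\mu(A_1)+\mu(A_2)\lesssim1-\mu(A_3)\approx\mu(A_1\cup A_2).$$
The reverse inequality is Lemma 4.1(ii).

Apply the Kalton–Roberts theorem to $\mu-\mu(\emptyset)$. We obtain an additive $\lambda$ with $\lambda(A)\approx\mu(A)$ for all $A\subseteq\Omega_K$. Since $\mu\ge0$, the points of negative $\lambda$-mass have total mass $\approx0$. Also $\lambda(\Omega_K)\approx1$. Normalizing the positive part of $\lambda$ gives a probability distribution $\nu$ on $\Omega_K$ with $\nu(A)\approx\mu(A)$ for all $A$.

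*Separation.* No member of $\Omega_K$ separates two players of $K$. For $z\notin K$, Lemma 4.3 shows that the sets separating $z$ from $u_2$ have $\mu$-value, and hence $\nu$-probability, $\approx0$. A set that separates two players separates one of them from $u_2$. Thus $\operatorname{sep}(\nu)\approx0$.

*Other pairs.* By (5), $f_{ij}(A)\approx\nu\{S:S\setminus ij\in A\}$ for all $A\subseteq\mathcal C_{ij}$. Given distinct $x,y\in N$, choose a product $\pi$ of at most two transpositions with $\pi(i)=x$ and $\pi(j)=y$. By Lemma 4.1(iii), for $B\subseteq\mathcal C_{xy}$,
$$f_{xy}(B)\approx f_{ij}(\pi^{-1}B)\approx\nu\{S:\pi(S)\setminus xy\in B\}.$$
We have $\pi(S)=S$ except with probability at most $2\operatorname{sep}(\nu)$. Taking $B=D_{xy}(\succsim)$ gives $p_{xy}(\succsim)\approx q^\nu_{xy}(\succsim)$. ∎

The only sets that separate no pair are $\emptyset$ and $N$. The case $\delta=0$ therefore reads as follows.

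**Corollary 4.1.** *Let $n\ge6$. A transitive random solution on $\mathcal L$ satisfies SDes and CPI if and only if there is $\theta\in[0,1]$ such that, for all $\succsim\in\mathcal L$ and $i\ne j$,*
$$p_{ij}(\succsim)=\theta\,\mathbf 1\big[\{i\}\succ\{j\}\big]+(1-\theta)\,\mathbf 1\big[N-j\succ N-i\big].$$

We can also measure the cost of listening to coalitions of other sizes. Put $m=n-2$, and let $\alpha$ be a probability distribution on $\{0,\dots,m\}$. The *$\alpha$-share* of $i$ against $j$ is
$$\sum_{T\in D_{ij}}\alpha_{|T|}\Big/\binom m{|T|}.$$
Let $e(\alpha)$ be the least $e$ for which some transitive random solution has every $p_{ij}$ within $e$ of the $\alpha$-share, throughout $\mathcal L$.

**Corollary 4.2.** *There is an absolute constant $c>0$ such that, for $n\ge6$,*
$$c\,\sigma(\alpha)\le e(\alpha)\le2\sigma(\alpha),\qquad\text{where }\ \sigma(\alpha)=\sum_s\alpha_s\frac{\min(s,m-s)}n.$$

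*Proof.* A solution with error $e$ satisfies the three axioms with tolerance $2e$. The family in Lemma 4.3 has $\alpha$-share
$$\sum_s\alpha_s\frac{2s(m-s)}{m(m-1)}\ge\sigma(\alpha),$$
so $\sigma(\alpha)=O(e)$.

For the upper bound, draw $s$ from $\alpha$. Draw $S$ uniformly among the sets of size $s$ if $s\le m/2$, and among those of size $s+2$ otherwise. Apply Example 3.1. Except with probability at most $2\min(s,m-s)/n$, both $i$ and $j$ lie outside $S$ in the first case, and inside $S$ in the second. Given this event, $S\setminus ij$ is a uniform context of size $s$. ∎

The CP-majority weights all contexts equally, and the Shapley value weights all context sizes equally. Using $\min(s,m-s)\ge s(m-s)/m$, we get $\sigma\ge1/8$ and $\sigma\ge1/12$ respectively. In both cases the error stays bounded away from zero as $n$ grows.

### 4.2 Coalitional rankings with ties

With ties, strict desirability obliges a solution to respond to the very coalitions that Corollary 4.1 makes it ignore.

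**Theorem 4.2.** *A random solution on all coalitional rankings satisfying SDes, Tr and CPI exists if and only if $n\le5$. Moreover, there is an absolute $\delta_0>0$ such that, for $n\ge6$, no random solution satisfies the three axioms with tolerance $\delta_0$, even on the monotonic rankings.*

*Proof.* Let $n\le5$. After identifying symmetric players, desirability is a partial order with at most five elements. By Hiraguchi's theorem [10], every such order is the intersection of two linear extensions. Choose one of the two by a fair coin. Then $p_{ij}=0$ if $d_{ij}=0$, $p_{ij}=1$ if $d_{ji}=0<d_{ij}$, and $p_{ij}=1/2$ otherwise. All three axioms hold.

Now let $n\ge6$, and suppose that $R$ satisfies the axioms with tolerance $\delta$. Fix a six-player set $K$. To a linear coalitional ranking $\succsim$ on $K$, associate the following monotonic ranking $\succsim^*$ on $N$. Rank coalitions $S$ by $|S\cap K|$. Among those with $|S\cap K|=2$, follow $\succsim$ on $S\cap K$. Leave all other ties unbroken.

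For $i,j\in K$,
$$D_{ij}(\succsim^*)=\{T\in\mathcal C_{ij}:|T\cap K|=1,\ T\cap K\in D_{ij}(\succsim)\}.$$
Restricting $R^{\succsim^*}$ to $K$ therefore defines a random solution on the linear rankings of six players that satisfies the three axioms with tolerance $\delta$.

Choose $\succsim$ so that $D_{ij}(\succsim)$ consists of the four singleton contexts. Lemmas 4.3 and 4.1(ii), applied to the six-player solution, give $p_{ij}(\succsim^*)\approx0$. But $i$ is strictly more desirable than $j$ in $\succsim^*$, so $p_{ij}(\succsim^*)\ge1-\delta$. This is impossible for small $\delta$. ∎

### 4.3 Three-valued simple games

A *three-valued simple game* is a monotonic map $v:2^N\to\{0,1,2\}$ with $v(\emptyset)=0$ and $v(N)=2$. It ranks coalitions by their values.

With only two classes of coalitions there is no conflict. Indeed, $d_{ij}-d_{ji}$ is then the number of top coalitions containing $i$ minus the number containing $j$. So the CP-majority is transitive and satisfies all three axioms. One more class is enough for an impossibility.

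**Theorem 4.3.** *There is an absolute $\delta_1>0$ such that, for $n\ge8$, no random solution on three-valued simple games satisfies $\delta_1$-SDes, $\delta_1$-Tr and $\delta_1$-CPI.*

*Proof.* Suppose that the axioms hold with tolerance $\delta$. Fix $K=\{u_1,\dots,u_4,w_1,\dots,w_4\}$. Any labelling $\gamma$ of the pairs in $K$ by $0,1,2$ defines a three-valued simple game:
$$v(S)=\begin{cases}0&\text{if }|S\cap K|\le1,\\ \gamma(S\cap K)&\text{if }|S\cap K|=2,\\2&\text{if }|S\cap K|\ge3.\end{cases}$$
The CP-comparisons of $i,j\in K$ are determined by comparing $\gamma(si)$ with $\gamma(sj)$ for the six players $s\in K\setminus ij$. For $A\subseteq K\setminus ij$, let $f_{ij}(A)$ be the value of $p_{ij}$ at a fixed game in which $i$ wins for $s\in A$ and loses for the other $s$.

A triple $\{i,j,k\}\subseteq K$ now has six voters. Each of the five other players $s$ orders the triple by $\gamma(si),\gamma(sj),\gamma(sk)$. The sixth voter is the triple itself, which puts $i$ above $j$ when $\gamma(ik)>\gamma(jk)$. These voters use disjoint groups of pairs, and three values let each of them have any linear order.

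The proof of Lemma 4.1 thus applies unchanged. By part (iii), all values $f_{ij}(A)$ with $|A|=2$ are within $O(\delta)$ of one number $z$. Splitting the six players into three pairs, parts (i) and (ii) give
$$1\lesssim3z.\tag{6}$$

Now put $\gamma(u_tw_t)=1$ for each $t$, and label the pairs with indices $s\ne t$ as follows.

| $\{s,t\}$ | $\gamma(u_su_t)$ | $\gamma(u_sw_t)$ | $\gamma(w_sw_t)$ |
|---|---|---|---|
| $12$ or $34$ | 1 | 0 | 2 |
| $13$ or $24$ | 0 | 2 | 1 |
| $14$ or $23$ | 0 | 1 | 2 |

We check that $w_t$ is strictly more desirable than $u_r$ for $r\ne t$. A loss in context $u_s$ would require both $st$ and $sr$ to lie in the first row. A loss in context $w_s$ would require both to lie in the second row. Neither is possible, since each row is a matching. For a strict win, take the context $u_s$, where $s\ne r$ is matched in the first row to neither $r$ nor $t$.

Next compare $u_t$ with $w_t$. Player $u_t$ wins in the context $u_s$ with $st$ in the first row, and in the context $w_s$ with $st$ in the second row. It loses in the other four. Lemma 4.2 gives $4z\lesssim1$, which contradicts (6) for small $\delta$. ∎

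## 5 Comparison between the axioms

### 5.1 Independence of the axioms

Any two of the three axioms can be met on all coalitional rankings.

**Strict desirability is not satisfied.** The solution that ties all players satisfies Tr and CPI.

**Transitivity is not satisfied.** The CP-majority satisfies SDes and CPI.

**CP-independence is not satisfied.** The lex-cel satisfies SDes and Tr [1].

### 5.2 Relaxing CP-independence

The lex-cel may rank $j$ above $i$ although $j$ wins only one CP-comparison out of $2^{n-2}$. We can ask for much more. Say that a random solution is *$\kappa$-proportional* if
$$\Pr[\,j\,R^\succsim i\,]\le\kappa\,\frac{d_{ji}}{d_{ij}+d_{ji}}\qquad\text{whenever }d_{ij}+d_{ji}>0.$$
For any finite $\kappa$, this implies SDes. With ordinary voters, $\kappa=1$ is attainable.

We use the directed low-diameter decomposition of Bringmann, Fischer, Haeupler and Latypov [5, Theorem 2.8]. It provides $L=O(\log n\log\log n)$ with the following property. For every digraph on $n$ vertices with positive integer arc lengths $\ell$, and every $\Delta\ge1$, one can delete a random set of arcs so that:

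- each arc $e$ is deleted with probability at most $L\ell(e)/\Delta$;
- any two vertices that remain strongly connected have original distance at most $\Delta$ in both directions.

**Theorem 5.1.** *On all coalitional rankings, there is a transitive random solution that ties symmetric players and is $O(\log n\log\log n)$-proportional. For $n\ge8$, every transitive $\kappa$-proportional solution has $\kappa\ge9/8$, and has $\kappa\ge n-\lceil\log_2n\rceil$ if it is deterministic.*

*Proof.* Fix a coalitional ranking and $\Delta>0$. For a large integer $H$, give each arc $(i,j)$ of the complete digraph on $N$ the length $Hd_{ji}+1$. Apply the decomposition with parameter $H\Delta$, and rank the strongly connected components so that no surviving arc points upwards.

By Lemma 2.1(iv), the distance from $i$ to $j$ is at least $Hd_{ji}$. Let $H\to\infty$ along a subsequence on which the distributions converge. We obtain a random ranking $Q_\Delta$ of $N$ such that:

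- $j$ is strictly above $i$ with probability at most $Ld_{ji}/\Delta$;
- $i$ and $j$ can be tied only if $\max(d_{ij},d_{ji})\le\Delta$.

Combine the rankings $Q_\Delta$ lexicographically, in the order $\Delta=2^n,2^{n-1},\dots,1,\frac12$. The result is a ranking in which symmetric players are tied.

Suppose that $M=\max(d_{ij},d_{ji})\ge1$. The tie between $i$ and $j$ is broken no later than at the first scale $\Delta<M$, and this scale is at least $M/2$. Hence
$$\Pr[jRi]\le\sum_{\Delta\ge M/2}\frac{Ld_{ji}}\Delta\le\frac{4Ld_{ji}}M\le8L\,\frac{d_{ji}}{d_{ij}+d_{ji}}.$$

For the first lower bound, use the game tabulated in the proof of Theorem 4.3. Every outcome has $w_tRu_t$ for at least three indices $t$, while each $w_t$ has share $2/3$. Thus $3\le4\kappa\cdot\frac23$.

For the second, put $m=n-\lceil\log_2n\rceil$. Apply Lemma 2.2 with $k=1$ to the $m$ cyclic shifts of an order on $m$ players. Then $d_{t,t+1}=m-1$ and $d_{t+1,t}=1$ for all $t$ modulo $m$. Any ranking puts some player $t+1$ weakly above $t$, so $1\le\kappa/m$. ∎

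## 6 Case study

One might give up independence and ask only that a lottery follow the CP-majority more often than not on each pair. For instance, one could take a weighted vote among the lex-cel, the $L^{(1)}$ solution and the Shapley value of a numerical representation. In ordinary voting such a lottery always exists. The following instance rules it out for social rankings.

**Theorem 6.1.** *For $n\ge17$, there are a monotonic coalitional ranking and six pairs $(u_t,w_t)$ such that:*

*(i) the CP-majority ranks $u_t$ strictly above $w_t$ for all six indices;*

*(ii) every ranking of the players that respects strict desirability puts $w_t$ strictly above $u_t$ for at least three indices.*

*Consequently, every random solution satisfying Tr and SDes reverses some strict verdict of the CP-majority at this ranking with probability at least $1/2$.*

*Proof.* On $\{1,\dots,6\}$, write $s\to t$ if $t-s\in\{1,2,4\}$ modulo $7$:
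$$1\to2,3,5;\quad2\to3,4,6;\quad3\to4,5;\quad4\to1,5,6;\quad5\to2,6;\quad6\to1,3.$$
This is the Paley tournament with one vertex removed. Every out-neighbourhood of size three is a cyclic triangle, so any four vertices contain a cyclic triangle. The map $t\mapsto2t$ is an automorphism, with orbits $\{1,2,4\}$ and $\{3,5,6\}$.

Let $K=\{u_t,w_t:1\le t\le6\}$. We construct two linear orders on the pairs of $K$ in which $w_s$ beats $u_t$ in all ten contexts whenever $s\to t$.

*The order $O_0$.* Give the players decreasing powers of two as weights, in the order
$$w_5,\ w_1,\ w_4,\ u_2,\ w_2,\ u_6,\ w_6,\ u_3,\ w_3,\ u_4,\ u_1,\ u_5.$$
Rank the pairs by total weight. Since $w_s$ precedes $u_t$ for every arc $s\to t$, the requirement holds.

*The order $O_1$.* Assign a type to each player other than $u_5$.

| Type | $a$ | $b$ | $c$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|---|
| Players | $w_4$ | $w_5,w_1,u_2,w_2$ | $w_6$ | $u_3,w_3,u_4$ | $u_1$ | $u_6$ |

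Rank the pairs avoiding $u_5$ by their types, following (4), with type $bb$ first and type $11$ last. Break ties by total weight. Below all these, rank the pairs containing $u_5$ by total weight.

The requirement is immediate for arcs into $5$, and it holds in the context $u_5$ by the choice of weights. For any other arc $s\to t$ there are two cases. Either $w_s$ and $u_t$ have the same type and $w_s$ is heavier, or their types are a letter and a digit that are not partners. In the second case the requirement follows from the admissibility of (4) and the positions of $bb$ and $11$.

The number of contexts in which $u_t$ beats $w_t$ is as follows.

| $t$ | 1 | 2 | 4 | 3 | 5 | 6 |
|---|---|---|---|---|---|---|
| $O_0$ | 0 | 10 | 0 | 10 | 0 | 10 |
| $O_1$ | 4 | 10 | 2 | 10 | 0 | 5 |

Indeed, in $O_1$, player $u_1$ wins in the contexts of types $1$ and $c$. Player $u_4$ wins in those of types $2$ and $3$. Player $u_6$ wins in those of type $b$ and in the context $u_5$. The pairs with $t=2,3$ are decided by weight, and $u_5$ always loses.

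Take one copy of $O_0$ and six copies of $O_1$, together with their images under $t\mapsto2t$ and $t\mapsto4t$. This gives $21\le2^{n-12}$ orders, to which we apply Lemma 2.2. Each pair $(u_t,w_t)$ has $210$ strict CP-comparisons. Player $u_t$ wins $10+6\cdot16=106$ of them if $t\in\{1,2,4\}$, and $20+6\cdot15=110$ otherwise. This proves (i).

In this ranking, $w_s$ is strictly more desirable than $u_t$ whenever $s\to t$. Suppose that a ranking respecting strict desirability has $u_tRw_t$ for four indices. Three of them form a triangle $r\to s\to t\to r$, and then
$$u_r\,R\,w_r\,P\,u_s\,R\,w_s\,P\,u_t\,R\,w_t\,P\,u_r,$$
a contradiction. This proves (ii). The last statement follows by averaging over the six indices. ∎

## 7 Final remarks

The intransitivity of the CP-majority goes beyond the Condorcet paradox. Lotteries reconcile the corresponding axioms for ordinary voters, and they do so for social rankings with at most five players. From six players on, a transitive solution that respects strict desirability on all coalitional rankings must use information beyond the CP-comparisons of the pair. Neither randomization nor a small tolerance changes this. The reliance of the transitive solutions in [1] on such information is therefore unavoidable.

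Our characterization concerns pairwise probabilities, and it does not classify solutions that are far from CP-independent. We have not optimized the constants. The main quantitative question left open is the gap in Theorem 5.1: we do not know whether a transitive random solution can be $\kappa$-proportional with $\kappa$ independent of the number of players.
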